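# Decorrelating Max-Type Tests of Alphas without Covariance Structure: A Sharp Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A whitened max-type test of alphas multiplies $N$ t-ratios by an estimate of the inverse square root of their correlation matrix. Its Gumbel limit has been proved when this estimate is consistent and the spectrum is bounded. We ask how many observations $T$ are needed to learn some matrix that gives the same limit, if only the smallest eigenvalue of the correlation matrix is restricted. For normal errors, this is possible if and only if $T/\log^2N\to\infty$. Our matrix hedges each security with a well-diversified portfolio. It preserves sparse signals and needs neither sparse correlations nor a factor structure. The resulting statistic is asymptotically independent of the sum of squared t-ratios, which gives a Fisher combination test under the same conditions. A variant of the max-type test covers sub-Gaussian errors when $T/\log^6N\to\infty$.

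## 1 Introduction

A linear factor pricing model describes the returns of $N$ securities over $T$ periods by

$$Y_{it}=\alpha_i+\beta_i^\top f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$

where $f_t\in\mathbb R^p$ is observed. Let $\Sigma=(\sigma_{ij})$ be the covariance matrix of $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$, let $D$ be its diagonal, and put $R=D^{-1/2}\Sigma D^{-1/2}$. The factors price the securities correctly when every intercept vanishes, so one tests

$$H_0:\alpha=0\quad\text{versus}\quad H_1:\alpha\ne0 .$$

Gibbons, Ross and Shanken (1989) treated fixed $N$.

For large $N$, three families of tests are in use. Sum-type tests add the squared t-ratios $t_i^2$ and target dense alternatives (Pesaran and Yamagata, 2024). Max-type tests use $M_I=\max_it_i^2$ and target sparse ones (Feng et al., 2022). Combination tests use both kinds of evidence (Fan, Liao and Yao, 2015; Yu, Yao and Xue, 2024; Zhao, Ma and Feng, 2026). Their calibration often rests on a Gumbel limit for the maximum and on its asymptotic independence from the sum. Both facts are established under weak cross-sectional dependence; see Feng et al. (2024) and Shi (2026).

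Zhao, Zhao, Feng and Wang (2024) multiply the t-ratios by an estimate $\hat\Omega^{1/2}$ of $R^{-1/2}$ before maximizing. Related transformations appear in Hall and Jin (2010), Cai, Liu and Xia (2014), and Chen, Liang and Feng (2022). For normal errors, the Gumbel limit of Zhao et al. (2024) assumes eigenvalues bounded above and below, $\log^4N=o(T)$, and

$$\|\hat\Omega^{1/2}-R^{-1/2}\|_{L_1}=o_p(1/\log N).$$

When $N\gg T$, such accuracy calls for structure such as sparsity. Their independence theorem also assumes $N=o(T^2)$ and bounded absolute row sums of $R^{1/2}$.

Strong dependence is usually handled by removing latent factors (Fan, Han and Gu, 2012; Giglio, Liao and Xiu, 2021). For a related null hypothesis, Liu, Yan and Wang (2026) recover the Gumbel limit and independence in this way. They assume a fixed number of factors, a remainder with bounded spectrum, and polynomial growth of $N$. The bootstrap calibrates a maximum under any covariance (Chernozhukov et al., 2022), but it leaves the dependence in place.

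Since the matrix in the whitened statistic is ours to choose, it need not estimate $R^{-1/2}$. We therefore ask: *how many observations are needed to find a matrix that restores the Gumbel limit and preserves sparse signals?* We assume only $\lambda_{\min}(R)\ge c>0$. For normal errors we construct such a matrix whenever $T/\log^2N\to\infty$. We also prove that no matrix computed from the residuals gives the Gumbel limit throughout this class when $T=O(\log^2N)$. We know of no earlier result of either kind.

The construction repeatedly hedges securities that take extreme values together in resampled data. If the maximum is not yet close to its Gumbel limit, one round lowers the average variance by at least a constant multiple of $1/\log N$. Variances are nonnegative, so this can happen in only about $\log N$ rounds. Each round costs about $\log N$ observations. Potential arguments of this type are familiar from correlation rounding (Barak, Raghavendra and Steurer, 2011) and boosting (Trevisan, Tulsiani and Vadhan, 2009). We combine one with the Gaussian interpolation of Plackett (1954) and Berman (1964). The new step turns the interpolation error itself into a hedge that can be computed from the data.

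Section 2 gives the tests and their properties. Section 3 contains two examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 The test procedure

### 2.1 Max-type test

Let $\mathbf F=(f_1,\dots,f_T)^\top$, and let $M_{\mathbf F}$ project onto the orthogonal complement of its columns. Put

$$v=T-p-1,\qquad T_e=1_T^\top M_{\mathbf F}1_T,\qquad Z=T_e^{1/2}\hat\alpha,\qquad \mu=T_e^{1/2}D^{-1/2}\alpha,$$

where $\hat\alpha$ is the OLS estimator. Multiply the $N\times T$ return matrix by an orthonormal basis of the orthogonal complement of $(1_T,\mathbf F)$. Call the resulting columns $x_1,\dots,x_v$ the *residual vectors*. Then $t_i=Z_i/(v^{-1}\sum_lx_{il}^2)^{1/2}$. Both $M_I$ and the whitened statistic of Zhao et al. (2024) have the form

$$\|HZ\|_\infty^2,\qquad H\text{ a matrix computed from }x_1,\dots,x_v .\tag{1}$$

Write

$$L=\log N,\qquad a_N=2L-\log L,\qquad F(x)=\exp(-\pi^{-1/2}e^{-x/2}).$$

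The procedure has one tuning parameter, an integer $n$. Limits are taken as $N\to\infty$, and we use the following conditions.

- **(C1)** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ and independent of the factors. The number $p$ is fixed and $(1_T,\mathbf F)$ has full column rank. We condition on the factors throughout.
- **(C2)** $\lambda_{\min}(R)\ge c$ for a fixed $c\in(0,1)$.
- **(C3)** $n/L\to\infty$, $\log n=o(L)$ and $2n(n+1)\le v$.

Under (C1), the vectors $Z\sim N(D^{1/2}\mu,\Sigma)$ and $x_l\sim N(0,\Sigma)$ are independent. Condition (C2) allows eigenvalues of order $N$ and any number of latent factors. The procedure does not use $c$. Condition (C3) can be met exactly when $T/L^2\to\infty$, for instance by $n=\lfloor\min(\sqrt v/2,L^2)\rfloor$.

Let $\xi$ be the first coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Define $u$ and $h$ by

$$P(|\xi|>u)=1/N,\qquad h(y)=\min\{1,e^{2u(|y|-u)}\}.$$

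Thus $h$ is a soft indicator of an extreme value.

We next associate a hedging matrix with any $N\times n$ matrix $X$. Independently draw $\theta\sim U(0,1)$, an $N\times n$ standard normal matrix $\Xi$, and a uniform unit vector $a\in\mathbb R^n$. Let $E^*$ denote expectation over these three. With $X_i^\theta$ the $i$th row of $\sqrt\theta X+\sqrt{1-\theta}\,\Xi$, set

$$\xi_i=\sqrt n\,\frac{a^\top X_i^\theta}{\|X_i^\theta\|},\qquad s_i=\operatorname{sgn}(\xi_i)h(\xi_i).\tag{2}$$

Define

$$W_{ij}=\frac N{18}E^*\frac{s_is_j}{1+\|s\|_1}\quad(i\ne j),\qquad W_{ii}=0,$$

$$Q=XX^\top(XX^\top+NI)^{-1},\qquad V(X)=\tfrac12(Q+W_+).$$

Here $W_+$ is $W$ with its negative eigenvalues replaced by zero. The ridge matrix $Q$ finds large eigenvalues, and $W$ finds pairs that are extreme together.

A *batch* is an $N\times n$ matrix of residual vectors not used before. Put $\eta=(L/n)^{1/4}$, and let $e_i$ be the $i$th coordinate vector.

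1. Let $\hat D$ be the diagonal matrix of the row mean squares of one batch. Set $B_1=I$.
2. For $k=1,\dots,n$, multiply two new batches on the left by $\hat D^{-1/2}$, giving $X_k'$ and $X_k''$. Set
$$V_k=V(B_kX_k'),\qquad B_k^+=(I-V_k)B_k .$$
Whenever row $i$ of $B_k^+X_k''$ has mean square above $e^{2\eta}$, reset row $i$ of $B_k^+$ to $e_i^\top$. Call the result $B_{k+1}$.
3. Draw $\kappa$ uniformly from $\{1,\dots,n\}$ and set $\hat B=B_\kappa\hat D^{-1/2}$. Let $\hat\tau_i^2$ be the mean of $(\hat Bx_l)_i^2$ over $n-1$ unused residual vectors.

The statistic is

$$M=\omega_N\max_{1\le i\le N}\frac{(\hat BZ)_i^2}{\hat\tau_i^2},\qquad \omega_N=\frac{a_N(n-u_*^2)}{(n-1)u_*^2},\qquad u_*^2=u^2+\log\pi .$$

The factor $\omega_N$ tends to one and corrects for Student tails. Given $\kappa$, the statistic has the form (1).

**Theorem 1.** *Under (C1)–(C3) and $H_0$,*

$$\sup_{x}|P(M-a_N\le x)-F(x)|\to0,$$

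*uniformly over all $\Sigma$ satisfying (C2). With probability tending to one,*

$$\max_i\|B_\kappa^\top e_i-e_i\|_2\le N^{-c/4}.$$

So each standardized security is hedged by a portfolio whose weights have vanishing Euclidean norm. Such a portfolio is well diversified in the sense of Chamberlain and Rothschild (1983).

The level-$\gamma$ test rejects when $p_{\max}=1-F(M-a_N)\le\gamma$. The next theorem describes its power.

**Theorem 2.** *Assume (C1)–(C3), and fix $\epsilon>0$ and $\gamma\in(0,1)$. The rejection probability tends to one in each of the following cases.*

*(i) $\|\mu\|_\infty\ge(1+\epsilon)\sqrt{2L}$ and $\|\mu\|_2=o(N^{c/4}\|\mu\|_\infty)$. The second condition holds whenever $\alpha$ has $o(N^{c/2})$ nonzero entries.*

*(ii) $R=\Gamma+\Psi$, where both terms are positive semidefinite, $\operatorname{rank}\Gamma=o(n^2)$ and $\|\Psi\|_{op}=O(1)$. A single alpha is nonzero, its position $i$ is uniformly random, and $|\mu_i|\ge(1+\epsilon)\sqrt{2\Psi_{ii}L}$.*

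Part (i) gives the threshold $\sqrt{2L}$ of the independent case, for arbitrary positions and signs. Part (ii) shows a gain in power. The variance due to latent factors is removed, whatever their strengths and without estimating their number.

The sample size in Theorem 1 cannot be reduced, even if no power is required.

**Theorem 3.** *Assume (C1) and $T\le A\log^2N$ for a constant $A$, and fix $c\in(0,1)$. Let $H$ be any matrix with $N$ columns that depends on the residual vectors, the factors and independent randomization. Then*

$$\liminf_{N\to\infty}\ \sup_{\Sigma:\,\lambda_{\min}(R)\ge c}\ \sup_x\big|P_{H_0}(\|HZ\|_\infty^2-a_N\le x)-F(x)\big|>0 .$$

If $\Sigma$ is known to be diagonal, Step 3 with $\hat B=I$ already works when $T/L\to\infty$, by Lemma 1 below. The second logarithm is therefore due to the unknown correlations. Some nondegeneracy condition is also necessary. If $R$ has rank one, (1) is a $\chi_1^2$ variable times an independent factor, and its ratio to $a_N$ cannot tend to one.

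**Remark.** The procedure can follow any preliminary whitening. Let $H_1$ be computed from separate residual vectors, and suppose that the correlation matrix of $H_1\Sigma H_1^\top$ satisfies (C2). Conditionally on $H_1$, Theorems 1 and 2 apply to $H_1Z$ and the vectors $H_1x_l$, with $\mu$ the standardized mean of $H_1Z$. No consistency of $H_1$ is needed.

Normality can be relaxed at the cost of further logarithms. Choose $n$ with $n/L\to\infty$, $\log n=o(L)$ and $n^6=o(T)$, which is possible when $T/L^6\to\infty$. Modify the procedure as follows.

- Reserve $2n+1$ disjoint blocks of $n^5$ periods, one for each batch.
- Simulate each batch from $N(0,\hat\Sigma)$, where $\hat\Sigma$ is the unbiased OLS residual covariance matrix of its block.
- Simulate the $n-1$ vectors of Step 3 afresh from the block that produced $X'_\kappa$.
- Define $Z$, $M_{\mathbf F}$, $T_e$ and $\mu$ from the unreserved periods.

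**Theorem 4.** *Assume (C2), and replace normality in (C1) by $E\varepsilon_t=0$ and*

$$E\exp\{(b^\top\varepsilon_t)^2/(K_0\,b^\top\Sigma b)\}\le2\qquad\text{for all }b\ne0,$$

*where $K_0$ is fixed. Suppose also that $T_e>0$ and $\|M_{\mathbf F}1\|_\infty^2\le K_0T_e/T$. Then the conclusions of Theorems 1 and 2 hold for the modified procedure.*

### 2.2 Adaptive test

We return to normal errors. The test of Pesaran and Yamagata (2024) standardizes $S=\sum_it_i^2$. Under (C2), $S$ need not be asymptotically normal. It is nevertheless asymptotically independent of $M$.

**Theorem 5.** *Under (C1)–(C3) and $H_0$,*

$$\sup_{x,y}\big|P(S\le y,\ M-a_N\le x)-P(S\le y)F(x)\big|\to0,$$

*uniformly over all $\Sigma$ satisfying (C2).*

We calibrate $S$ by exchangeability, as in rotation tests (Langsrud, 2005). Put $x_0=Z$. For $l=0,\dots,v$, let

$$S_l=\sum_{i=1}^N\frac{v\,x_{il}^2}{\sum_{0\le k\le v,\,k\ne l}x_{ik}^2},$$

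so that $S_0=S$. Define

$$p_{\rm sum}=\frac{\#\{l:S_l\ge S_0\}}{v+1},\qquad T_{FC}=-2\log p_{\rm sum}-2\log p_{\max}.$$

**Corollary 1.** *Under the conditions of Theorem 5, $T_{FC}\to\chi_4^2$ in distribution.*

For normal errors, the Fisher combination therefore needs no upper eigenvalue bound, no row-sum bound and no consistent estimate of $R^{-1/2}$. The condition $N=o(T^2)$ is replaced by $\log^2N=o(T)$.

## 3 Examples

We give two analytic examples under (C1) and (C3). Both satisfy (C2) with $c=1-\rho$, where $\rho\in(0,1)$ is fixed.

**Model 1: one omitted factor.** Let $R=(1-\rho)I+\rho11^\top$. Under $H_0$ we have $M_I/(2L)\to1-\rho$, so the Gumbel test based on $M_I$ has size tending to zero. The test based on $M$ has size tending to $\gamma$. By Theorem 2(ii), it detects a randomly placed signal of size $(1+\epsilon)\sqrt{2(1-\rho)L}$.

**Model 2: many unlabelled groups.** Split the securities into $N^b$ equal groups with unknown membership. Let the correlation be $\rho$ within groups and zero between groups, with $0<b<\rho$. This is a two-level model of Derrida (1985). With high probability all standardized group factors are at most $\sqrt{2bL}$ in absolute value. Under $H_0$, a union bound then gives

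$$M_I/(2L)\le\big\{\sqrt{\rho b}+\sqrt{(1-\rho)(1-b)}\big\}^2+o_p(1),$$

and the constant is less than one. Take $T=\lceil L^3\rceil$. Both the number of factors and the number of nonzero correlations per row far exceed $T$. Theorems 1, 2(i) and 5 still apply.

## 4 Conclusion

For normal errors with $\lambda_{\min}(R)$ bounded below, a linear transformation that restores the Gumbel limit can be learned exactly when $T/\log^2N\to\infty$. It can be chosen to preserve sparse signals and to make the maximum asymptotically independent of the sum.

Several questions remain. We do not claim that the exponent six in Theorem 4 is sharp, and Theorem 5 is proved only for normal errors. Theorem 3 concerns statistics of the form (1). Finally, the procedure is randomized, uses the exact expectation $E^*$, and has constants chosen for the proofs. We have not studied its finite-sample performance.

## 5 Appendix

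Throughout, $N$ is large and $K$ denotes a constant that does not depend on $N$ or $\Sigma$. A probability or an error is *negligible* if it is $O(N^{-r})$ for every fixed $r$, uniformly in $\Sigma$. Since $n/L\to\infty$, both $e^{-n/K}$ and $e^{-n\eta^2/K}$ are negligible.

### 5.1 Some useful lemmas

**Lemma 1.** *If $n/L\to\infty$, then $u^2\sim2L$ and $\bar h:=Eh(\xi)\le3/N$. Moreover, $NP(\xi^2>u^2+x)\to e^{-x/2}$ locally uniformly in $x$.*

**Proof.** The density of $\xi$ is $\phi(y)=k_n(1-y^2/n)_+^{(n-3)/2}$, with $k_n\to(2\pi)^{-1/2}$. The function

$$\ell(y)=-(\log\phi)'(y)=\frac{(n-3)y}{n-y^2}$$

is increasing. For $y\asymp\sqrt L$ we have $\ell(y)\sim y$ and $\log\phi(y)\sim-y^2/2$. Also,

$$\phi(y)\frac{1-e^{-\ell(y+1)}}{\ell(y+1)}\le P(\xi>y)\le\frac{\phi(y)}{\ell(y)} .$$

Hence $P(\xi>y)\sim\phi(y)/y$, which gives $u^2\sim2L$. The tail limit follows from

$$\frac{\phi(\sqrt{u^2+x})}{\phi(u)}=\Big(1-\frac x{n-u^2}\Big)^{(n-3)/2}\to e^{-x/2}.$$

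Finally, $\phi(y)\le\phi(u)e^{\ell(u)(u-y)}$ on $[0,u]$. Therefore

$$\bar h\le\frac1N+\frac{2\phi(u)}{2u-\ell(u)}=\frac{2+o(1)}N .\qquad\square$$

Fix $c_1,c_2$ with $2c/(2+c)<c_1<c_2<c$. Call a possibly singular covariance matrix $C=(c_{ij})$ *admissible* if

$$c/2\le c_{ii}\le2,\qquad |c_{ij}|\le(1-c_2)\sqrt{c_{ii}c_{jj}}\quad(i\ne j).$$

Let $X$ have i.i.d. $N(0,C)$ columns. With $s$ as in (2), define

$$J(C)=\sum_{i\ne j}|c_{ij}|\,E\frac{|s_is_j|}{1+\|s\|_1},$$

where the expectation is over $X$, $\theta$, $\Xi$ and $a$. By rotation invariance, we may take $a$ to be the first coordinate vector in such expectations. Given $\theta$, the entries of rows $X_i^\theta$ and $X_j^\theta$ in a common column have correlation

$$\rho_{ij}(\theta)=\frac{\theta c_{ij}}{\sqrt{(1-\theta+\theta c_{ii})(1-\theta+\theta c_{jj})}} .$$

For admissible $C$, we have $|\rho_{ij}(\theta)|\le1-c_2$ and $|\rho_{ij}'(\theta)|\le K|c_{ij}|$.

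The next lemma shows that $J(C)$ controls the error of the Gumbel approximation.

**Lemma 2.** *Let $C$ be admissible, let $y_N^2=u^2+O(1)$, and fix $\delta\in(0,1)$. Uniformly in $C$,*

$$\Big|P\Big(\max_i\frac{\sqrt n|X_{i1}|}{\|X_i\|}\le y_N\Big)-P(|\xi|\le y_N)^N\Big|\le K\delta+K_\delta LJ(C)+o(1).$$

**Proof.** Let $\zeta(y)$ equal $1$ for $y^2\le y_N^2$ and $0$ for $y^2\ge y_N^2+\delta$, and let it be linear in $y^2$ in between. Put $\varphi=\zeta e^{-\delta h}$. We have $|h'|\le2uh$ and $|\zeta'|\le K_\delta\sqrt L$. On the support of $\zeta'$ we have $h\ge1/K$. Thus

$$0\le\varphi\le e^{-\delta h},\qquad |\varphi'|\le K_\delta\sqrt L\,he^{-\delta h}.$$

For an $N\times n$ matrix $G$, write $\xi_i=\sqrt nG_{i1}/\|G_i\|$, $h_i=h(\xi_i)$ and $f(G)=\prod_i\varphi(\xi_i)$. Suppose each row of $G$ is standard normal. Whatever the dependence between rows, Lemma 1 gives

$$E\big|f(G)-1\{\max_i|\xi_i|\le y_N\}\big|\le NP(y_N^2<\xi^2<y_N^2+\delta)+\delta N\bar h\le K\delta+o(1).\tag{3}$$

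Let $G^\theta$ be $X^\theta$ with its rows scaled to unit variance. This scaling does not change $f$. For $\theta<1$ the law of $G^\theta$ is nondegenerate. Plackett's identity says that the derivative of a normal density in an off-diagonal covariance equals the corresponding mixed second derivative. Integrating by parts once in each of two different rows gives

$$\frac d{d\theta}Ef(G^\theta)=\sum_{i<j}\rho_{ij}'(\theta)\,E\sum_{l=1}^n\frac{\partial^2f}{\partial G_{il}\,\partial G_{jl}}(G^\theta).$$

Only first derivatives of the factors of $f$ occur. These are integrable because $\|\nabla\xi_i\|\le\sqrt n/\|G_i\|$. The sum over $l$ is bounded in absolute value by

$$K_\delta L\,\frac n{\|G_i\|\|G_j\|}\,h_ih_j\,e^{-\delta\sum_kh_k}.$$

The fraction is at most $2$ unless $\|G_i\|^2$ or $\|G_j\|^2$ is below $n/2$. That event contributes a negligible amount, by Cauchy–Schwarz and $E(n/\chi_n^2)^2\le K$. Also $e^{-\delta z}\le1/\{\delta(1+z)\}$ for $z\ge0$. Integrating over $\theta$ yields

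$$|Ef(G^1)-Ef(G^0)|\le K_\delta LJ(C)+o(1).$$

The rows of $G^0$ are independent. Applying (3) at both ends completes the proof. $\square$

The same quantity $J(C)$ bounds from below the variance removed in one round.

**Lemma 3.** *Let $C$ be admissible, and form $Q$, $W$ and $V$ from $X$.*

*(a) $\sum_j|W_{ij}|\le1/6$ for every $i$, and $0\preceq V\preceq I$.*

*(b) $E\operatorname{tr}\{(Q+W)C\}\ge\frac12\|C\|_F+\frac N{18}J(C)-\frac{3N}{n-2}$.*

*(c) There is a constant $c_3>c/4$ such that $\max_i\|Ve_i\|\le N^{-c_3}$ outside an event of negligible probability.*

**Proof.** (a) Given $X^\theta$, each $\xi_i$ has the law of $\xi$. So $\sum_j|W_{ij}|\le N\bar h/18\le1/6$. As $W$ is symmetric, $\|W\|_{op}\le1/6$. Since $0\preceq Q\preceq I$, the claim on $V$ follows.

(b) We treat $Q$ first. In an eigenbasis of $C$, the rows of $X$ are $\sqrt{\lambda_k}\,g_k$ with independent $g_k\sim N(0,I_n)$. Since $Q=X(X^\top X+NI_n)^{-1}X^\top$, Cauchy–Schwarz gives

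$$Q_{kk}\ge\frac{\lambda_k\|g_k\|^4}{g_k^\top(X^\top X+NI_n)g_k}=\frac{\lambda_k}{\lambda_k+\|g_k\|^{-4}\sum_{l\ne k}\lambda_l(g_l^\top g_k)^2+N\|g_k\|^{-2}} .$$

The last denominator has mean at most $\lambda_k+b$, where $b=3N/(n-2)$, because $\operatorname{tr}C\le2N$. Jensen's inequality and $\lambda_k\le\|C\|_F$ give

$$E\operatorname{tr}(QC)\ge\sum_k\frac{\lambda_k^2}{\lambda_k+b}\ge\frac{\|C\|_F^2}{\|C\|_F+b}\ge\|C\|_F-b .\tag{4}$$

For $W$, we must bound the contribution of pairs with the wrong sign. For $y\ge0$, the set

$$\mathcal K_y=\{z\in\mathbb R^n:\sqrt n\,z_1\ge y\|z\|\}$$

is a convex cone, and it shrinks as $y$ grows. Let $g,g''$ be independent standard normal vectors, and let $g'=-\rho g+\sqrt{1-\rho^2}\,g''$ with $0\le\rho<1$. Suppose $y\ge y'$. If $g\in\mathcal K_y$ and $g'\in\mathcal K_{y'}$, then $g''=(g'+\rho g)/\sqrt{1-\rho^2}$ lies in $\mathcal K_{y'}$. Hence

$$P(g\in\mathcal K_y,\ g'\in\mathcal K_{y'})\le P(g\in\mathcal K_y)P(g\in\mathcal K_{y'}).$$

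By exchangeability of $g$ and $g'$, this also holds for $y<y'$.

The function $h(y)1\{y\ge0\}$ is a mixture of indicators $1\{y\ge y_0\}$ with $y_0\ge0$, and its mean at $\xi$ is $\bar h/2$. Given $\theta$, apply the cone inequality to each of the two sign patterns with $c_{ij}s_is_j<0$, changing the signs of rows as needed. This gives

$$E\big[|s_is_j|\,1\{c_{ij}s_is_j<0\}\big]\le\bar h^2/2 .$$

Since $\sum_{i,j}|c_{ij}|\le N\|C\|_F$ and $\bar h\le3/N$,

$$E\operatorname{tr}(WC)\ge\frac N{18}\Big\{J(C)-\bar h^2\sum_{i\ne j}|c_{ij}|\Big\}\ge\frac N{18}J(C)-\frac12\|C\|_F .$$

Adding (4) proves (b).

(c) For $i\ne j$, let $\hat r_{ij}$ be the cosine of the angle between $X_i^\theta$ and $X_j^\theta$. Since $|\rho_{ij}(\theta)|\le1-c_2$, chi-square tail bounds give $P(|\hat r_{ij}|>1-c_1)\le Ke^{-n/K}$. By Markov's inequality, outside a negligible event,

$$P^*(|\hat r_{ij}|>1-c_1)\le N^{-2}\qquad\text{for all }i\ne j .$$

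Fix $X^\theta$ with $|\hat r_{ij}|\le1-c_1$. As functions of $a$, the variables $\pm\xi_i\pm\xi_j$ are distributed as $\sigma\xi$ with $\sigma^2\le2(2-c_1)$. The even moments of $\xi$ are at most those of $N(0,1)$, so $Ee^{z\xi}\le e^{z^2/2}$. For $0\le z\le2u$,

$$h(y)h(y')\le\min\{1,e^{2u(|y|+|y'|-2u)}\}\le e^{z(|y|+|y'|-2u)} .$$

Taking $z=u/(2-c_1)$ gives

$$E_a\,h(\xi_i)h(\xi_j)\le4e^{-u^2/(2-c_1)}=N^{-2/(2-c_1)+o(1)}.$$

Thus $\max_{i,j}|W_{ij}|\le N^{-c_1/(2-c_1)+o(1)}$. By (a) and $W_+^2\preceq W^2$, the same bound holds for $\|W_+e_i\|^2$. Outside a negligible event we also have

$$\|Qe_i\|^2\le Q_{ii}\le\|X_i\|^2/N\le4n/N=N^{-1+o(1)}.$$

The choice of $c_1$ ensures $c/2<c_1/(2-c_1)<1$, which proves (c). $\square$

Now put $\Sigma_0=\hat D^{-1/2}\Sigma\hat D^{-1/2}$ and $C_k=B_k\Sigma_0B_k^\top$. By the *training data* we mean $\kappa$ and everything used in Steps 1 and 2. Given the training data, $\hat BZ$ has covariance $C_\kappa$.

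**Lemma 4.** *There is an event $\mathcal E$, determined by the training data and with negligible complement, on which $C_\kappa$ is admissible and*

$$\max_i|\log(\hat D_{ii}/\sigma_{ii})|\le\eta,\qquad \max_i\|B_\kappa^\top e_i-e_i\|\le N^{-c/4},\qquad \max_i(C_\kappa)_{ii}\le e^{3\eta}.$$

*Moreover,*

$$E\big[1_{\mathcal E}\{N^{-1}\|C_\kappa\|_F+J(C_\kappa)\}\big]\le K/n .\tag{5}$$

**Proof.** Call a mean square *accurate* if it is within a factor $e^{\pm\eta}$ of the variance it estimates. Each batch is independent of the past, so inaccuracy has negligible probability. Let $\mathcal E_k$ be the event that all mean squares computed before round $k$ are accurate and that $\max_i\|V_je_i\|\le N^{-c_3}$ for all $j<k$.

*Rows.* The proof of Lemma 3(a) applies to every $X$, so $I-V_k$ is a contraction. Resetting rows adds at most $\|z\|^2$ to $\|B_k^+z\|^2$. By induction, $\|B_k\|_{op}^2\le k$. In round $j$, a row is either reset or moves by at most $\|V_je_i\|\,\|B_j\|_{op}$. So on $\mathcal E_k$,

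$$\|B_k^\top e_i-e_i\|\le n^{3/2}N^{-c_3}\le N^{-c/4}.$$

*Variances.* Work on $\mathcal E_{k+1}$, where $(\Sigma_0)_{ii}\le e^\eta$. A row of $B_k^+$ that is reset had variance above $e^\eta$, so the reset lowers its variance. A row that is kept has variance at most $e^{3\eta}$. Since $(I-V_k)^2\preceq I-V_k$,

$$\max_i(C_{k+1})_{ii}\le e^{3\eta},\qquad \operatorname{tr}C_{k+1}\le\operatorname{tr}C_k-\operatorname{tr}(V_kC_k).\tag{6}$$

*Admissibility.* On $\mathcal E_k$, every unit vector $z$ supported on two coordinates satisfies

$$z^\top C_kz\ge ce^{-\eta}(1-\sqrt2N^{-c/4})^2=c-o(1).$$

So the diagonal of $C_k$ lies in $[c-o(1),1+o(1)]$, and its correlations are at most $1-c+o(1)$ in absolute value. Thus $C_k$ is admissible. By Lemma 3(c), $P(\mathcal E_k\setminus\mathcal E_{k+1})$ is negligible. We take $\mathcal E=\mathcal E_{n+1}$.

*Summation.* We have

$$\sum_{k=1}^n1_{\mathcal E_k}\operatorname{tr}(V_kC_k)\le4N .$$

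Indeed, the term with the largest $k$ for which $\mathcal E_k$ holds is at most $\operatorname{tr}C_k\le2N$. By (6), the earlier terms sum to at most $\operatorname{tr}C_1\le2N$.

Since $W_+\succeq W$, we have $2\operatorname{tr}(V_kC_k)\ge\operatorname{tr}\{(Q_k+W_k)C_k\}$, where $Q_k,W_k$ are the matrices of round $k$. The event $\mathcal E_k$ is determined before that round. Applying Lemma 3(b) conditionally gives

$$\sum_{k=1}^nE\Big[1_{\mathcal E_k}\Big\{\frac12\|C_k\|_F+\frac N{18}J(C_k)\Big\}\Big]\le8N+\frac{3Nn}{n-2}.$$

Divide by $Nn$ and use $\mathcal E\subset\mathcal E_k$ to obtain (5). $\square$

### 5.2 Proof of Theorem 1

Condition on training data in $\mathcal E$. Let $X$ have first column $\hat BZ$, followed by the $n-1$ vectors $\hat Bx_l$ of Step 3. Under $H_0$, its columns are i.i.d. $N(0,C_\kappa)$. With $\xi_i=\sqrt nX_{i1}/\|X_i\|$,

$$\frac{(\hat BZ)_i^2}{\hat\tau_i^2}=q(\xi_i^2),\qquad q(w)=\frac{(n-1)w}{n-w}.$$

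By construction $\omega_Nq(u_*^2)=a_N$. Also $\omega_N\to1$, and $q'(w)\to1$ uniformly for $w=O(L)$. Hence, for fixed $x$,

$$\{M\le a_N+x\}=\{\max_i|\xi_i|\le y_N\},\qquad y_N^2=u^2+\log\pi+x+o(1).\tag{7}$$

Lemma 1 gives $P(|\xi|\le y_N)^N\to F(x)$. Lemma 2 and (5) then give

$$|P(M\le a_N+x)-F(x)|\le K\delta+K_\delta L/n+o(1).$$

Let $N\to\infty$ and then $\delta\to0$. All bounds are uniform in $\Sigma$. Uniformity in $x$ follows from monotonicity and the continuity of $F$. The bound on the rows is part of Lemma 4. $\square$

### 5.3 Proof of Theorem 2

The law of the training data does not depend on $\alpha$. Put $\tilde B=\hat BD^{1/2}$. Given the training data, $\hat BZ$ has mean $\tilde B\mu$ and covariance $C_\kappa=\tilde BR\tilde B^\top$. For an index $i$ chosen independently of the errors, $\hat\tau_i^2/(C_\kappa)_{ii}\to1$ in probability. Therefore

$$\sqrt M\ge\{1-o_p(1)\}\frac{|(\tilde B\mu)_i|}{\sqrt{(C_\kappa)_{ii}}}-O_p(1).\tag{8}$$

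The critical value for $\sqrt M$ is $\{1+o(1)\}\sqrt{2L}$.

(i) Choose $i$ with $|\mu_i|=\|\mu\|_\infty$. On $\mathcal E$,

$$|(\tilde B\mu)_i|\ge e^{-\eta}\|\mu\|_\infty-e^{\eta}N^{-c/4}\|\mu\|_2=\{1-o(1)\}\|\mu\|_\infty .$$

Since $(C_\kappa)_{ii}\le e^{3\eta}$, the claim follows from (8).

(ii) On $\mathcal E$ we have $\max_i\|\tilde B^\top e_i-e_i\|=o(1)$. So, uniformly in $i$,

$$(C_\kappa)_{ii}=(\tilde B\Gamma\tilde B^\top)_{ii}+\Psi_{ii}+o(1).$$

Since $0\preceq\tilde B\Gamma\tilde B^\top\preceq C_\kappa$, (5) gives

$$\operatorname{tr}(\tilde B\Gamma\tilde B^\top)\le(\operatorname{rank}\Gamma)^{1/2}\|C_\kappa\|_F=o_p(N).$$

For uniformly random $i$, it follows that $(C_\kappa)_{ii}=\Psi_{ii}+o_p(1)$. As $(C_\kappa)_{ii}\ge c/2$ on $\mathcal E$, the ratio of these two quantities tends to one in probability. Finally $(\tilde B\mu)_i=\{1+o_p(1)\}\mu_i$, and (8) applies. $\square$

### 5.4 Proof of Theorem 3

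We construct a prior under which the residuals cannot determine the scale of $Z$ precisely enough. Suppose that the double supremum tends to zero along a subsequence, and work along it.

Put $m=\lceil AL^2\rceil\ge v$ and $b=(c^{-1}-1)/3$. Let $\Lambda$ be an $N\times2m$ matrix with i.i.d. $N(0,b/m)$ entries, and take $\Sigma=I+\Lambda\Lambda^\top$. Outside a negligible event, all rows of $\Lambda$ have squared norm at most $3b$. In that case $\lambda_{\min}(R)\ge1/(1+3b)=c$. So under this mixture, $M'=\|HZ\|_\infty^2$ satisfies

$$P(M'\le a_N+x)\to F(x)\qquad\text{for every }x.\tag{9}$$

Write $x_l=\Lambda w_l+g_l$ for $l=0,\dots,v$, where $x_0=Z$ and the $w_l,g_l$ are independent standard normal vectors. Using only $w_1,\dots,w_v$, choose an orthogonal matrix $(O_1,O_2)$ whose first $m$ columns $O_1$ span a space containing these vectors.

Let $\mathcal G$ be generated by $\Lambda O_1$, the pairs $(w_l,g_l)_{l\ge1}$ and the randomization. Then $H$ is $\mathcal G$-measurable. The matrix $\Lambda O_2$ is independent of $\mathcal G$ and has i.i.d. $N(0,b/m)$ entries. Given $\mathcal G$, the vector $Z$ therefore has the law of

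$$Z(\chi)=\sqrt{\chi_1}\,\Lambda O_1a+\sqrt{1+b\chi_2/m}\;g .$$

Here $\chi_1,\chi_2\sim\chi_m^2$, $a$ is a uniform unit vector in $\mathbb R^m$, and $g\sim N(0,I_N)$, all independent.

Fix $z\ge1$. Put $q=1-z/a_N$ and

$$\Phi(\chi)=\big(q\chi_1,\ q\chi_2-(1-q)m/b\big).$$

Consider the box $\mathcal B=\{|\chi_1-m|\le4\sqrt m,\ |\chi_2-m|\le4\sqrt m\}$. It has probability at least $3/4$ by Chebyshev's inequality. On $\mathcal B$, the map $\Phi$ moves each coordinate by at most $Kz\sqrt m$, because $m/a_N\le K\sqrt m$. Both coordinates remain positive, and

$$Z(\Phi(\chi))=\sqrt q\,Z(\chi).$$

Thus $\Phi$ multiplies $M'$ by $q$.

The logarithmic derivative of the $\chi_m^2$ density is $(m-2-y)/(2y)$. It is at most $Kz/\sqrt m$ in absolute value between the coordinates of $\chi\in\mathcal B$ and those of $\Phi(\chi)$. So the joint density at $\Phi(\chi)$ is at least $e^{-Kz^2}$ times that at $\chi$, with $K$ independent of $z$. The Jacobian of $\Phi$ is $q^2$. Changing variables with $(\mathcal G,a,g)$ fixed, and then averaging, gives

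$$P(M'\le a_N-z)\ge q^2e^{-Kz^2}\{P(M'\le a_N)-1/4\}.$$

By (9) and $F(0)>1/2$,

$$\exp(-\pi^{-1/2}e^{z/2})\ge\tfrac14e^{-Kz^2}\qquad\text{for all }z\ge1 .$$

This is false for large $z$. $\square$

### 5.5 Proof of Theorem 4

We use two results of Chernozhukov et al. (2022). Both hold uniformly over rectangles in $\mathbb R^N$ when the coordinate variances are bounded above and below.

- *Gaussian approximation.* Consider $T^{-1/2}$ times a sum of $T$ independent centred vectors with uniformly sub-Gaussian coordinates. Its rectangle probabilities are within $K\{\log^5(NT)/T\}^{1/4}$ of those of the centred normal vector with the same covariance.
- *Gaussian comparison.* Two centred normal vectors whose covariances differ entrywise by at most $\Delta$ have rectangle probabilities within $K(\Delta L^2)^{1/2}$.

For a fixed vector $b$, the estimate $b^\top\hat\Sigma b$ from one block is a normalized projection quadratic form in i.i.d. sub-Gaussian variables. Its rank is at least $n^5-p-1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

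$$P\big(|b^\top\hat\Sigma b-b^\top\Sigma b|>n^{-2}\,b^\top\Sigma b\big)\le2e^{-n/K}.$$

Each block is independent of the preceding steps. So we may apply this bound to the current rows and to their pairwise sums and differences. Since $n^{-2}=o(\eta)$, all mean squares remain accurate outside a negligible event.

Let $\hat C_k=B_k\hat D^{-1/2}\hat\Sigma\hat D^{-1/2}B_k^\top$, with $\hat\Sigma$ from the block of $X_k'$. Outside a negligible event,

$$\max_{i,j}|(\hat C_k-C_k)_{ij}|\le2n^{-2}.$$

Add this requirement to $\mathcal E_k$ and to all later events in the proof of Lemma 4. Then $\hat C_k$ is admissible on $\mathcal E_k$, and Lemma 3 applies conditionally with $C=\hat C_k$.

We have $\sum_{i,j}|Q_{ij}|\le N\|Q\|_F\le N\sqrt n$ and $\sum_{i,j}|W_{ij}|\le N$. Hence

$$\big|\operatorname{tr}\{(Q_k+W_k)(\hat C_k-C_k)\}\big|\le4Nn^{-3/2}.$$

These errors sum to $o(N)$ over the $n$ rounds. Lemma 4 therefore holds with $\hat C_\kappa$ in (5).

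If $\hat BZ$ were replaced by an independent $N(0,\hat C_\kappa)$ vector, the proof of Theorem 1 would apply unchanged. Given the training data and the $\hat\tau_i$, the event $\{M\le a_N+x\}$ is a rectangle for $\hat BZ$. Under $H_0$, this vector has covariance $C_\kappa$. It is a sum of the independent vectors $\hat B\varepsilon_t$ with weights $O(T^{-1/2})$. By the two quoted results, the replacement changes the probability by at most

$$K\{\log^5(NT)/T\}^{1/4}+KL/n=o(1).$$

This proves the conclusion of Theorem 1. The proof of Theorem 2 uses only the conditional mean and covariance of $\hat BZ$ and the consistency of $\hat\tau_i^2$. It also applies, since $\|C_\kappa\|_F\le\|\hat C_\kappa\|_F+2N/n^2$. $\square$

### 5.6 Proof of Theorem 5 and Corollary 1

*Step 1: reduction to a quadratic form.* Put

$$\tilde S_l=\frac{S_l-Nv/(v-2)}{\|R\|_F},\qquad U_l=\frac{x_l^\top D^{-1}x_l-N}{\|R\|_F}.$$

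The $U_l$ are i.i.d. with mean zero and variance two.

Let $g,g'$ be jointly normal standard vectors with cross-covariance $rI$. The Hermite expansion gives $|\operatorname{cov}(f(g),f(g'))|\le r^2\operatorname{var}f(g)$ for every even square-integrable $f$. The variable $t_i^2-Z_i^2/\sigma_{ii}$ is such a function of $(x_{i0},\dots,x_{iv})/\sqrt{\sigma_{ii}}$. Its second moment is $3E(v/\chi_v^2-1)^2\le K/v$. Summing the covariances gives

$$E(\tilde S_l-U_l)^2\le K/v.\tag{10}$$

The inequality of Carbery and Wright (2001) states that a quadratic polynomial $P_2$ in normal variables satisfies $P\{|P_2|\le\epsilon(EP_2^2)^{1/2}\}\le K\sqrt\epsilon$. Hence

$$\sup_yP(|U_0-y|\le\epsilon)\le K\sqrt\epsilon .\tag{11}$$

By (10) and (11), it suffices to prove Theorem 5 with $U_0$ in place of $S$.

*Step 2: a covariance bound.* Condition on training data in $\mathcal E$. Write $Z=\Sigma^{1/2}g$. Then $U_0=g^\top Ag-\operatorname{tr}A$, with $A$ symmetric and $\|A\|_F=1$.

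Let $G$ be the matrix $X$ of Section 5.2, with rows scaled to unit variance. Then $G_{i1}=w_i^\top g$ for unit vectors $w_i$, whose Gram matrix is the correlation matrix of $C_\kappa$. Put

$$\Delta=\frac1N\Big\{\sum_{i,j}(w_i^\top w_j)^2\Big\}^{1/2}\le\frac{2\|C_\kappa\|_F}{cN}.$$

For every choice of signs, $\|\sum_i\pm w_iw_i^\top\|_F\le N\Delta$. Since $\|A\|_F=1$ and $\|A^2\|_F\le1$,

$$\frac1N\sum_i|w_i^\top Aw_i|\le\Delta,\qquad \frac1N\sum_i\|Aw_i\|^2\le\Delta .\tag{12}$$

Take $y_N$ from (7) and $\zeta$ from Lemma 2, and put $f=\prod_i\zeta(\xi_i)$. Let $\psi:\mathbb R\to[0,1]$ be $\epsilon^{-1}$-Lipschitz. We use the Gaussian covariance identity (see Houdré and Pérez-Abreu, 1995),

$$\operatorname{cov}(f_1(g),f_2(g))=\int_0^1E\big[\nabla f_1(g)^\top\nabla f_2(g_r)\big]\,dr,\qquad g_r=rg+\sqrt{1-r^2}\,g',$$

where $g'$ is an independent copy of $g$. Apply it conditionally on the last $n-1$ columns of $G$, which are independent of $U_0$, and then average. With $I_i=1\{y_N^2\le\xi_i^2\le y_N^2+\delta\}$,

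$$|\operatorname{cov}(f,\psi(U_0))|\le K_{\delta,\epsilon}\sqrt L\,\sup_r\sum_iE\Big[I_i\frac{\sqrt n}{\|G_i\|}\,|w_i^\top Ag_r|\Big].$$

Given $G_i$, the vector $g_r$ has mean $rG_{i1}w_i$ and covariance at most $I$. Thus

$$E\big(|w_i^\top Ag_r|\ \big|\ G_i\big)\le|G_{i1}|\,|w_i^\top Aw_i|+\|Aw_i\| .$$

By Lemma 1, $EI_i\le K/N$. When $I_i=1$, we have $\sqrt n|G_{i1}|/\|G_i\|=|\xi_i|\le K\sqrt L$. Also, $\|G_i\|$ is independent of $\xi_i$, and $E(\sqrt n/\|G_i\|)\le K$. Combining these facts with (12) gives

$$|\operatorname{cov}(f,\psi(U_0))|\le K_{\delta,\epsilon}\big(L\Delta+\sqrt{L\Delta}\big).$$

By (5), $E(1_{\mathcal E}L\Delta)\le KL/n\to0$. Since $U_0$ is independent of the training data, the unconditional covariance also tends to zero, uniformly in $\psi$.

As in (3), $f$ differs from $1\{M\le a_N+x\}$ by at most $K\delta+o(1)$ in mean. By (11), we can choose $\psi$ within $K\sqrt\epsilon$ of $1\{U_0\le y\}$ in mean, uniformly in $y$. Let $N\to\infty$ and then $\delta,\epsilon\to0$. Together with Theorem 1, this gives the joint limit for each $x$, uniformly in $y$. Monotonicity and the continuity of $F$ give uniformity in $x$. This proves Theorem 5.

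*Step 3: the p-value.* By (10) and (11), the indicators $1\{S_1\ge S_0\}$ and $1\{U_1\ge U_0\}$ differ with probability $o(1)$. Let $F_U$ be the distribution function of $U_0$, which is continuous. Exchangeability, and Chebyshev's inequality given $U_0$, yield

$$E\big|p_{\rm sum}-\{1-F_U(U_0)\}\big|\to0 .$$

The variable $F_U(U_0)$ is uniform. By Step 2, $(p_{\rm sum},p_{\max})$ converges in distribution to a pair of independent uniform variables. Corollary 1 follows. $\square$
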